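# PageRank Domination and the Impact of Stealthy Attacks in Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a quantitative graph-theoretic description of the worst-case impact of stealthy attacks on a network of first-order subsystems. The network may be directed. It has arbitrary nonnegative weights, arbitrary positive self-loop gains, and a common alarm threshold $\delta$. The adversary injects signals of unlimited energy at up to $k$ vertices. First, we introduce a static ratio $\Lambda$ of personalized PageRank scores, which refines the notion of a dominating set. Next, for any level $\lambda\ge1$, we draw a random set of monitors from an explicit centrality measure. With high probability, every monitor set that contains this set and has all ratios at most $\lambda$ has impact between $\delta\Lambda^2$ and $(1+\epsilon)^2\delta(4\Lambda+1)^2$. The expected size of the random set exceeds the least budget that achieves impact $\lambda^2\delta$ by at most $k\lambda^3\epsilon^{-2}$ times a polylogarithm of the size and conditioning of the network. Finally, we find a sharp threshold for single-vertex attacks on undirected, unit-weight, $d$-regular networks with $N$ vertices and a fixed common gain. Every fixed impact level above $4\delta$ is achievable with $O(N\log^3 d/d)$ monitors, whereas every level below $4\delta$ can require $N/4$ monitors.

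## I. Introduction

An operator of a power grid or a water network can rarely monitor every subsystem. An adversary who knows the model can therefore design an injection that keeps all monitored signals small while disturbing another part of the network. The output-to-output gain [2] measures the largest disturbance that can be caused in this way.

Nguyen, Teixeira, and Medvedev [1] connected this metric to graph theory. For attacks on one vertex of an undirected network, they showed that the impact is finite exactly when the monitors form a dominating set. Their result requires self-loop gains that have been tuned to remove unstable invariant zeros, which do occur in consensus networks [3]. It also does not say how large a finite impact is. They proposed, as future directions, attacks on several vertices and a description of the optimal actions through centrality measures.

Several studies have followed these directions. In [4], attacks of bounded energy on several vertices are treated by mixed-integer semidefinite programming. In [5], degree, closeness, and betweenness centralities are compared numerically. The closest work is [6], which expresses the impact of nonnegative attacks through Katz centrality. That expression is proved exact under a robustness condition that bounds the impact even when no monitor is present, and the resulting allocation is heuristic. For unrestricted signals and several monitors, [7] gives semidefinite upper bounds and conditions for unboundedness. It also shows that an impact can be finite for decaying attacks and infinite for general ones.

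The obstacle to a graph-theoretic formula is cancellation. An oscillating attack can reach a monitor along several paths with opposite phases, and static centralities do not register this.

In this paper, we show that suitably chosen random monitors remove the obstacle. Once they are present, real exponential attacks are nearly as harmful as arbitrary ones. We assume first-order subsystems, positive self-loop gains, and a common threshold, but no tuning and no restriction on the sign or energy of the attack. The contributions are as follows.

1. We define PageRank-dominating sets, which refine dominating sets, and a centrality measure whose sum gives a lower bound on the sensor budget.
2. For monitor sets that contain a random sample from this centrality, we bound the impact above and below by a static PageRank ratio, as long as the ratios stay below a chosen level $\lambda$ (Theorem 1). This covers weighted digraphs and attacks on several vertices.
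3. We deduce that the optimal sensor budget is a PageRank domination number, up to a constant factor in the impact and a factor $k\lambda^3$ times a polylogarithm in the budget (Theorem 2). An example shows that a factor at least linear in $\lambda$ is unavoidable.
4. For single-vertex attacks on undirected unit-weight networks of large degree, we find the exact worst-case impact threshold for a vanishing fraction of monitors (Theorem 3). With gains bounded away from zero, it is $(1+r)^2\delta$, where $r$ is the fixed ratio of the largest to the smallest diagonal entry of the system matrix.

Sampling by a worst-case share resembles sensitivity sampling [10]. Random sensor selection has been used for observability in [11], [12], where the unknown is a finite-dimensional state. Here the unknown is an input on an arbitrary horizon, and our main technical step is a sampling lemma that is uniform over all such inputs. Its dyadic decomposition is in the spirit of Peller's estimates for power-bounded operators [13].

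Section II describes the model, and Section III introduces the graph-theoretic quantities. Section IV proves the main theorem, which Section V applies to the allocation game. Section VI gives the sharp threshold, Section VII presents an example, and Section VIII concludes.

**Notation.** Let $\mathcal G$ be a weighted digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with adjacency matrix $A=[a_{ij}]\ge0$ and $a_{ii}=0$. Write $\Delta_i=\sum_j a_{ij}$, and let $e_i$ be the $i$-th unit vector. Matrix inequalities are entrywise. The norm $\|\cdot\|$ is that of $\mathcal L_2[0,T]$. Transfer functions act with zero initial state, so the gain of a stable one is at most its $\mathcal H_\infty$ norm. A maximum over the empty set is zero. The symbols $C,C_0$ denote sufficiently large absolute constants.

## II. Problem Description

### A. The network under attack

Each vertex $i$ has a scalar state and a self-loop gain $\theta_i>0$. The adversary chooses a nonempty attack set $\mathcal A\subsetneq\mathcal V$ and an input $\zeta\in\mathcal L_{2e}$ whose entries outside $\mathcal A$ vanish. The network evolves as
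$$\dot x=-\bar Lx+\zeta,\qquad x(0)=0,\tag{1}$$
where $\bar L=\operatorname{diag}(D_i)-A$ and $D_i=\Delta_i+\theta_i$. We write
$$D_{\max}=\max_iD_i,\qquad\theta_{\min}=\min_i\theta_i,\qquad\kappa=D_{\max}/\theta_{\min}.$$
The dynamics in [1] correspond to an undirected unit-weight graph with $|\mathcal A|=1$.

### B. Stealthiness and impact

The defender chooses a monitor set $\mathcal M\subseteq\mathcal V$. An attack is *stealthy* on $[0,T]$ if $\|x_m\|^2\le\delta$ for all $m\in\mathcal M$. The worst-case impact on a target $\rho\notin\mathcal A$ is
$$J_\rho(\mathcal A,\mathcal M)=\sup_{T>0,\ \zeta}\big\{\|x_\rho\|^2:\ \|x_m\|^2\le\delta\ \ \forall m\in\mathcal M\big\}.\tag{2}$$
Dividing all energies by $T$, as in [1], does not change this value.

**Definition 1.** A monitor set is *$(k,\beta)$-secure* if $J_\rho(\mathcal A,\mathcal M)\le\beta\delta$ whenever $|\mathcal A|\le k$ and $\rho\notin\mathcal A$. For $\beta\ge1$, the least size of such a set is denoted by $b_k(\beta)$.

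## III. Attack and Defense Strategies

### A. Exponential attacks

For $\sigma>0$, let
$$\Pi_\sigma=\sigma(\sigma I+\bar L)^{-1}.$$
Consider a random walk that starts at $v$, jumps from $i$ to $j$ at rate $a_{ij}$, and is killed at rate $\theta_i$. Then $\Pi_\sigma(v,w)$ is the probability that it is alive and at $w$ after an independent exponential time of rate $\sigma$. This is a continuous-time personalized PageRank score [8], closely related to the forest matrices of [9].

The Neumann series and the inequality $\bar L\mathbf 1\ge\theta_{\min}\mathbf 1$ give
$$\Pi_\sigma\ge0,\qquad\Pi_\sigma\mathbf 1\le\frac{\sigma}{\sigma+\theta_{\min}}\mathbf 1,\qquad\Pi_\sigma(v,v)\ge\frac{\sigma}{\sigma+D_v}.\tag{3}$$

**Definition 2.** The *PageRank ratio* of a target $\rho\notin\mathcal A$ is
$$\Lambda_\rho(\mathcal A,\mathcal M)=\sup_{\sigma>0}\ \sup_{\xi}\big\{(\Pi_\sigma\xi)_\rho:\ |(\Pi_\sigma\xi)_m|\le1\ \ \forall m\in\mathcal M\big\},\tag{4}$$
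where $\xi\in\mathbb R^N$ is supported on $\mathcal A$.

The inner problem is a linear program in $|\mathcal A|$ variables. For a single attack vertex, with $0/0=0$,
$$\Lambda_\rho(a,\mathcal M)=\sup_{\sigma>0}\frac{\Pi_\sigma(\rho,a)}{\max_{m\in\mathcal M}\Pi_\sigma(m,a)}.$$
The ratio describes attacks proportional to $\xi e^{\sigma t}$, so it bounds the impact from below.

**Lemma 1.** For all $\mathcal A$, $\mathcal M$, and $\rho\notin\mathcal A$, one has $J_\rho(\mathcal A,\mathcal M)\ge\delta\Lambda_\rho(\mathcal A,\mathcal M)^2$.

*Proof.* See Appendix A. ∎

### B. PageRank-dominating sets and a centrality measure

**Definition 3.** A monitor set is *$(k,\lambda)$-PageRank-dominating* if $\Lambda_\rho(\mathcal A,\mathcal M)\le\lambda$ whenever $|\mathcal A|\le k$ and $\rho\notin\mathcal A$. For $\lambda\ge1$, the least size of such a set is denoted by $\gamma_k(\lambda)$.

For $k=1$, the condition says that, at every rate, each vertex receives from some monitor at least $1/\lambda$ of the score that it receives from any other vertex. The dominating sets of [1] are recovered when $\lambda$ is left unspecified.

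**Lemma 2.** Let $\mathcal G$ be undirected and connected, with least edge weight $a_{\min}$. A set is dominating if, and only if, it is $(1,\lambda)$-PageRank-dominating for some finite $\lambda$. In that case, one may take $\lambda=D_{\max}/a_{\min}$.

*Proof.* See Appendix A. ∎

The *monitoring centrality* of a vertex $w$ is the largest score that it receives from another vertex at the rates of the network:
$$p_w=\max_{\theta_{\min}\le\sigma\le D_{\max}}\ \max_{v\ne w}\ \Pi_\sigma(v,w).\tag{5}$$

**Lemma 3.** For all $k\ge1$ and $\lambda\ge1$,
$$\frac{\sum_wp_w}{\lambda(1+\ln\kappa)}\le\gamma_1(\lambda)\le\gamma_k(\lambda)\le b_k(\lambda^2).$$

*Proof.* See Appendix A. ∎

Thus a defender who can achieve impact $\lambda^2\delta$ can nearly afford to monitor each vertex $w$ with probability $p_w$. The next section shows what such monitors accomplish.

## IV. Characterizing the Worst-Case Impact

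### A. Monitoring an average

The following lemma says that a small random sample controls a weighted average of the states. The adversary may choose the signal and the horizon after seeing the sample.

**Lemma 4.** Let $|\mathcal A|\le k$ and $\mathcal U=\mathcal V\setminus\mathcal A$. Let $\mu\ge0$ be a vector on $\mathcal U$ with $\sum_w\mu_w\le1$. For $\eta,\tau\in(0,1/2]$, put $\ell=\lceil\log_2(32\kappa/\eta)\rceil$, and suppose that
$$n_0\ge C_0\,\eta^{-2}\big(\ell^2(k+\ell)+\ln(1/\tau)\big).$$
Let $\mathcal R$ contain the vertices independently, each $w\in\mathcal U$ with probability at least $\min\{1,n_0\mu_w\}$. Then, with probability at least $1-\tau$, every attack on $\mathcal A$ and every horizon satisfy
$$\Big\|\sum_{w\in\mathcal U}\mu_wx_w\Big\|\le\max_{w\in\mathcal R}\|x_w\|+\eta\max_{w\in\mathcal U}\|x_w\|.\tag{6}$$

*Proof.* See Appendix B. ∎

The error in (6) involves neither the input nor the attacked states, both of which can be arbitrarily large during a stealthy attack. This is what allows us to absorb the error below.

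### B. Two-sided bounds

**Theorem 1.** Consider (1)–(2). Let $k\ge1$, $\lambda\ge1$, $\epsilon\in(0,1]$, and
$$n=Ck\lambda^2\epsilon^{-2}\big(\ln^3(2\kappa\lambda/\epsilon)+\ln N\big).\tag{7}$$
Let $\mathcal R$ contain each vertex $w$ independently with probability $\min\{1,np_w\}$. Then
$$\mathbb E|\mathcal R|\le n\lambda(1+\ln\kappa)\,\gamma_1(\lambda).\tag{8}$$
Moreover, with probability at least $1-1/N$, the following holds simultaneously for all monitor sets $\mathcal M\supseteq\mathcal R$ and all attack sets with $|\mathcal A|\le k$. If $\max_{\rho\notin\mathcal A}\Lambda_\rho(\mathcal A,\mathcal M)\le\lambda$, then every target $\rho\notin\mathcal A$ satisfies
$$\delta\,\Lambda_\rho(\mathcal A,\mathcal M)^2\ \le\ J_\rho(\mathcal A,\mathcal M)\ \le\ (1+\epsilon)^2\,\delta\,\big(4\Lambda_\rho(\mathcal A,\mathcal M)+1\big)^2.\tag{9}$$
Otherwise, some target has impact greater than $\lambda^2\delta$.

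*Proof.* Lemma 3 gives (8). Lemma 1 gives the lower bound in (9) and the last assertion. We prove the upper bound in three steps.

*Step 1: The random event.* By (3), $\Pi_\sigma(\rho,\rho)$ is at most $1/2$ at $\sigma=\theta_{\min}$ and at least $1/2$ at $\sigma=D_{\max}$. For each $\rho$, fix $\sigma_\rho\in[\theta_{\min},D_{\max}]$ such that
$$\Pi_{\sigma_\rho}(\rho,\rho)=\tfrac12.$$
Given $\mathcal A$ and $\rho\in\mathcal U=\mathcal V\setminus\mathcal A$, write $\sigma=\sigma_\rho$ and $\Pi=\Pi_\sigma$. Define
$$y=\sum_{w\in\mathcal U\setminus\{\rho\}}2\Pi(\rho,w)x_w,\qquad y_v=\sum_{w\in\mathcal U}\Pi(v,w)x_w\quad(v\in\mathcal V).$$
In each sum, the weights are nonnegative and add up to at most one. The weight of $x_w$ in $y$ is at most $2p_w$. Its weight in $y_v$ is at most $p_w$ unless $w=v$.

Apply Lemma 4 with $n_0=n/2$, $\eta=\epsilon/(10\lambda)$, and $\tau=1/(2N^{k+3})$. For $y$ use the random set $\mathcal R$, and for $y_v$ use $\mathcal R\cup\{v\}$. There are at most $N^k\cdot N(N+1)\le2N^{k+2}$ applications, so all succeed with probability at least $1-1/N$. This event does not depend on $\mathcal M$, and we assume that it occurs.

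Fix $\mathcal M\supseteq\mathcal R$, an attack set whose ratios are at most $\lambda$, a horizon, and a stealthy attack. The number $X=\max_{w\in\mathcal U}\|x_w\|$ is finite. By (6),
$$\|y\|\le\sqrt\delta+\eta X,\qquad\|y_m\|\le\sqrt\delta+\eta X\quad(m\in\mathcal M).\tag{10}$$

*Step 2: Reconstructing the target.* Apply linear programming duality to the inner problem of (4) at $\sigma=\sigma_\rho$. It gives a vector $c$, supported on $\mathcal M$, with $\sum_m|c_m|\le\Lambda_\rho$, such that
$$\phi^\top=(e_\rho-c)^\top\Pi$$
vanishes on $\mathcal A$. In particular, $\phi^\top\zeta=0$. Since $\Pi\bar L=\sigma(I-\Pi)$, equation (1) yields
$$\phi^\top\dot x=\sigma\phi^\top x-\sigma x_\rho+\sigma c^\top x.$$
Since $\phi$ is supported on $\mathcal U$, we also have
$$2\phi^\top x=x_\rho+y-2\sum_mc_my_m.$$
Eliminating $\phi^\top x$ gives the exact identity
$$x_\rho=\frac{\sigma-s}{\sigma+s}\Big(y-2\sum_mc_my_m\Big)+\frac{2\sigma}{\sigma+s}\sum_mc_mx_m.\tag{11}$$

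*Step 3: Absorbing the error.* The two filters in (11) have gains one and two. By (10) and stealthiness,
$$\|x_\rho\|\le(4\Lambda_\rho+1)(\sqrt\delta+\eta X)\qquad\text{for all }\rho\in\mathcal U.\tag{12}$$
Maximizing over $\rho$ gives $X\le5\lambda(\sqrt\delta+\eta X)\le5\lambda\sqrt\delta+X/2$. Hence $X\le10\lambda\sqrt\delta$ and $\eta X\le\epsilon\sqrt\delta$. Substitution in (12) proves (9). ∎

**Remark 1.** For an undirected unit-weight graph of minimum degree $d\ge1$, one has $p_w\le1/d$. Indeed, for $v\neq w$, symmetry and (3) give $(\sigma+D_v)\Pi_\sigma(v,w)=\sum_ja_{vj}\Pi_\sigma(j,w)\le1$. On dense graphs, such as the random graphs in [1], it follows that $\mathbb E|\mathcal R|=O(\log^3N)$ for a fixed common gain and fixed $k,\lambda,\epsilon$. On sparse graphs, $\mathcal R$ may be all of $\mathcal V$. The theorem is intended for networks that can be secured by a small fraction of their vertices.

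**Remark 2.** If the thresholds differ, monotonicity gives (9) with the smallest threshold on the left and the largest on the right.

## V. The Stackelberg Game

### A. Game setup

The defender announces a monitor set, and the adversary responds with an attack set of size at most $k$. As in [1], the target is drawn from a belief $\pi_{\mathcal A}$ on $\mathcal V\setminus\mathcal A$. The expected impact and its static counterpart are
$$Q(\mathcal A,\mathcal M)=\sum_\rho\pi_{\mathcal A}(\rho)J_\rho(\mathcal A,\mathcal M),\qquad Q_0(\mathcal A,\mathcal M)=\delta\sum_\rho\pi_{\mathcal A}(\rho)\Lambda_\rho(\mathcal A,\mathcal M)^2.$$
We account for the cost of sensors through a budget $n_s$, and we require that no target suffer an impact above $\lambda^2\delta$.

### B. Near-optimal actions

**Theorem 2.** Let $k,\lambda,\epsilon,n$, and $\mathcal R$ be as in Theorem 1.

1. With $\beta=(1+\epsilon)^2(4\lambda+1)^2$,
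$$\gamma_k(\lambda)\le b_k(\lambda^2),\qquad b_k(\beta)\le\big(1+3n\lambda(1+\ln\kappa)\big)\gamma_k(\lambda).$$
2. Suppose that a $(k,\lambda^2)$-secure set of size at most $n_s$ exists, and let $Q^\star$ be the minimum of $\max_{\mathcal A}Q$ over such sets. Let $\mathcal M_0$ minimize $\max_{\mathcal A}Q_0$ over $(k,\lambda)$-PageRank-dominating sets of size at most $n_s$. Then $\mathbb E|\mathcal R|\le n\lambda(1+\ln\kappa)n_s$ and, with probability at least $1-1/N$,
$$\max_{\mathcal A}Q(\mathcal A,\mathcal M_0\cup\mathcal R)\le(1+\epsilon)^2\big(4\sqrt{Q^\star}+\sqrt\delta\big)^2.$$

*Proof.* The first inequality is in Lemma 3. By Markov's inequality, the event of Theorem 1 and the event $|\mathcal R|\le3\mathbb E|\mathcal R|$ occur together with positive probability. Add such a set $\mathcal R$ to a smallest $(k,\lambda)$-PageRank-dominating set. Adding monitors cannot increase any ratio, so (8) and (9) prove part 1.

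By Lemma 1, a set attaining $Q^\star$ is feasible for the static problem, and $\max_{\mathcal A}Q_0(\mathcal A,\mathcal M_0)\le Q^\star$. Also $\gamma_1(\lambda)\le n_s$. Part 2 now follows from (8), (9), and the triangle inequality in $\mathcal L_2(\pi_{\mathcal A})$. ∎

**Remark 3.** For each target $\rho$, the upper bound in (9) uses only the rate $\sigma_\rho$. For $k=1$, it therefore suffices to supplement $\mathcal R$ so that each pair $a\ne\rho$ has a monitor $m$ with $\lambda\Pi_{\sigma_\rho}(m,a)\ge\Pi_{\sigma_\rho}(\rho,a)$. This is a set cover problem with $N(N-1)$ elements. No invariant zero or semidefinite program has to be computed.

## VI. A Sharp Threshold for Undirected Networks

In the setting of [1], Lemma 4 also leads to an exact constant. Let
$$r=\frac{\max_iD_i}{\min_iD_i},$$
so that $r=1$ for a regular graph with a common gain.

**Theorem 3.** Consider single-vertex attacks on connected undirected graphs with unit weights and positive gains.

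1. If the minimum degree is $d$ and the maximum degree is $\Delta$, then for every $\epsilon\in(0,1]$,
$$b_1\big((1+\epsilon)^2(1+r)^2\big)\le Cr^2\epsilon^{-2}\big(\ln^3(2\kappa/\epsilon)+\ln\Delta\big)\frac Nd.$$
2. Fix $r\ge1$, $\theta>0$, and $1\le\beta<(1+r)^2$. For infinitely many $d$, there is a $d$-regular network with ratio $r$ and $\theta_{\min}=\theta$ for which $b_1(\beta)\ge N/4$.

*Proof.* See Appendix C. ∎

For fixed $r$, $\theta_{\min}$, and $\epsilon$, the bound in part 1 is $O(N\log^3d/d)$. In particular, on every regular network with a fixed common gain, this many monitors achieve any fixed impact level above $4\delta$. Even a finite impact needs $N/(d+1)$ monitors, by Lemmas 1 and 2. Below $4\delta$, a constant fraction of the network may have to be monitored, however large the degree is.

## VII. Example

We show that the random monitors cannot be omitted, and that their number must depend polynomially on $\lambda$.

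Take $q$ disjoint undirected paths with vertices $1,2,3,4$ and unit weights. Join vertex $i$ of every path to a common hub with weight $c_i/q$, where $c=(1,1,1,c_4)^\top$ and $c_4\ge1$. Set all gains to one. Then $\kappa=D_{\max}=4+c_4$. The hub is a dominating set, so Lemma 2 gives
$$\gamma_1\big((4+c_4)q\big)=1.$$

Let $K_q$ be the block of $\bar L$ on one path, and put $v(s)=\operatorname{adj}(sI+K_q)e_1$. The entries of $v$ are monic polynomials of degrees $3,2,1,0$. As $q\to\infty$, the polynomial $c^\top v(s)$ tends to $\psi(s)+c_4$, where $\psi$ is a monic cubic that does not depend on $c_4$. For large $c_4$, two roots of this limit are asymptotic to $c_4^{1/3}e^{\pm i\pi/3}$. Fix such a $c_4$. For all large $q$, the polynomial $c^\top v$ then has a root $s_0$ with positive real part.

Let $\bar x$ equal $v(s_0)$ on one path and zero elsewhere. The vector $(s_0I+\bar L)\bar x$ is supported on vertex 1 of that path. An attack on that vertex can therefore produce
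$$x(t)=\operatorname{Re}(e^{s_0t}\bar x)-e^{-\bar Lt}\operatorname{Re}\bar x.$$
The energy at vertex 4 diverges, while the energies outside the path remain bounded. After scaling, the attack is stealthy to every monitor set that misses the path.

Thus a finite impact requires at least $q$ monitors, although one monitor is PageRank-dominating with $\lambda=O(q)$ and $\kappa$ is constant.

## VIII. Conclusion

For first-order networks with positive gains and a common threshold, we showed that random monitors drawn from one centrality measure reduce the worst-case impact, below any chosen level, to a static PageRank ratio. This gives a quantitative version of the dominating-set criterion that needs no tuning and covers attacks on several vertices. For single-vertex attacks on undirected unit-weight networks of large degree, we identified the sharp worst-case threshold $(1+r)^2\delta$.

The sampling constants are large and have not been optimized. The best exponent of $\lambda$ in Theorem 2 lies between one and three and remains open. It is also open whether $\log^3d$ in Section VI can be replaced by $\log d$.

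## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* Let $\sigma,\xi$ be feasible in (4). The input $\sigma\xi e^{\sigma t}$ produces
$$x(t)=e^{\sigma t}\Pi_\sigma\xi-e^{-\bar Lt}\Pi_\sigma\xi.$$
Since $-\bar L$ is Hurwitz, $\|x_v\|/\|e^{\sigma t}\|\to|(\Pi_\sigma\xi)_v|$ as $T\to\infty$. For $0<\alpha<1$, multiply the input by $\alpha\sqrt\delta/\|e^{\sigma t}\|$. It is then stealthy for large $T$, and its impact tends to $\alpha^2\delta(\Pi_\sigma\xi)_\rho^2$. Take the supremum over $\alpha,\xi,\sigma$. ∎

*Lemma 2.* Put $u=\Pi_\sigma e_a\ge0$. For $v\ne a$, we have $(\sigma+D_v)u_v=\sum_ja_{vj}u_j$. Hence $u$ attains its maximum at $a$, and
$$\frac{a_{va}}{\sigma+D_{\max}}u_a\le u_v\le\frac{D_{\max}}{\sigma+D_{\max}}u_a.$$
If $a$ or one of its neighbors is monitored, all ratios are therefore at most $D_{\max}/a_{\min}$.

Otherwise, let $\rho$ be a neighbor of $a$. As $\sigma\to\infty$, we have $\Pi_\sigma=I-\bar L/\sigma+O(\sigma^{-2})$. Thus $u_\rho\sim a_{\rho a}/\sigma$, while $u_m=O(\sigma^{-2})$ for every monitor $m$. The ratio is infinite. ∎

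*Lemma 3.* We have $\sigma\,d\Pi_\sigma/d\sigma=\Pi_\sigma-\Pi_\sigma^2\le\Pi_\sigma$. For $\sigma\in[\theta_{\min},D_{\max}]$, it follows that
$$\Pi_\sigma\le\bar\Pi:=\Pi_{\theta_{\min}}+\int_{\theta_{\min}}^{D_{\max}}\Pi_u\,\frac{du}u.$$
The row sums of $\bar\Pi$ are at most $1+\ln\kappa$. If $\mathcal M$ is $(1,\lambda)$-PageRank-dominating, the condition for the attack vertex $w$ gives $p_w\le\lambda\sum_{m\in\mathcal M}\bar\Pi(m,w)$. Summing over $w$ proves the first inequality. The second follows from the definition, and the third from Lemma 1. ∎

## Appendix B: Proof of Lemma 4

The proof has five steps. We rewrite the dynamics using a contraction, reduce to a sum with random signs, and bound that sum at finitely many complex frequencies. We then transfer the bound to all horizons, and finally pass to the set $\mathcal R$.

*Step 1: A fixed-point form.* Let $\mathcal H=\mathcal L_2[0,T]$, complexified where needed. Let $Z$ be the filter $D_{\max}/(s+D_{\max})$, which is a contraction on $\mathcal H$. Put
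$$P=I-\bar L_{\mathcal U\mathcal U}/D_{\max},\qquad B=A_{\mathcal U\mathcal A}/D_{\max},\qquad f=Zx_{\mathcal A}.$$
From now on, $x$ denotes the states in $\mathcal U$. By (1),
$$(I-S)x=Bf,\qquad S=ZP,\tag{13}$$
where $Z$ acts on each coordinate and commutes with constant matrices.

The matrix $P$ is nonnegative, with row sums at most $1-1/\kappa$. Both $P$ and $S$ therefore have norm at most $1-1/\kappa$ with respect to $|x|_\infty=\max_w\|x_w\|$. By adding a dummy coordinate with zero state, and with zero entries in $P$ and $B$, we may assume that $\mu$ is a probability vector.

*Step 2: Random signs.* Draw $w_1,\dots,w_\nu$ independently from $\mu$. Define
$$\Phi=\sup\Big\|\frac1\nu\sum_ix_{w_i}-\sum_w\mu_wx_w\Big\|,$$
where the supremum is over all horizons and attacks with $|x|_\infty\le1$. Let $\chi_1,\dots,\chi_\nu$ be independent uniform signs, and write $Yx=\nu^{-1}\sum_i\chi_ix_{w_i}$.

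The variable $\Phi$ is the supremum of an empirical process indexed by the functions $w\mapsto\langle x_w,u\rangle$ with $\|u\|\le1$. These take values in $[-1,1]$. The symmetrization and bounded-differences inequalities [14] give
$$\mathbb E\Phi\le2\,\mathbb E\sup\|Yx\|,\qquad\mathbb P(\Phi>\mathbb E\Phi+t)\le e^{-\nu t^2/2}.\tag{14}$$

*Step 3: Finitely many frequencies.* Put $h=\ell2^{\ell+1}$. For each $q\in\{1,2,4,\dots,2^{\ell-1}\}$, let $\alpha_q=e^{-1/(4q)}$, and let $\mathcal Z_q$ consist of the $h$ solutions of $z^h=\alpha_q^h$. The union $\mathcal Z$ of these sets has at most $\ell h\le2^{4\ell}$ points.

For $z\in\mathcal Z$, take the rows $w_1,\dots,w_\nu$ of $(I-zP)^{-1}B$. The real and imaginary parts of the resulting columns span a subspace of $\mathbb R^\nu$ of dimension at most $2k$. Let $E_z$ be the orthogonal projection onto it, and set
$$\Gamma^2=\frac1\nu\max_{z\in\mathcal Z}|E_z\chi|_2^2.$$
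Suppose that $z\in\mathcal Z$ and $v=(I-zP)^{-1}Bg$ with $g\in\mathcal H^{\mathcal A}$. The Cauchy–Schwarz inequality, applied to each coefficient in an orthonormal basis of $\mathcal H$, gives
$$\|Yv\|^2\le\Gamma^2\,\frac1\nu\sum_i\|v_{w_i}\|^2.\tag{15}$$

To bound $\Gamma$, condition on the sample and let $G$ be a standard Gaussian vector in $\mathbb R^\nu$. Then
$$\mathbb E_\chi e^{|E_z\chi|_2^2/4}=\mathbb E_G\mathbb E_\chi e^{\langle E_zG,\chi\rangle/\sqrt2}\le\mathbb E_Ge^{|E_zG|_2^2/4}\le2^k.$$
Summing over $z$ and using Jensen's inequality yields
$$\mathbb E\Gamma^2\le\frac4\nu\ln\big(2^k|\mathcal Z|\big)\le\frac{3(k+4\ell)}\nu.\tag{16}$$

*Step 4: All attacks and horizons.* We claim that every solution of (13) with $|x|_\infty\le1$ satisfies
$$\|Yx\|\le5\ell\,\Gamma+4\kappa2^{-\ell}.\tag{17}$$
Let $W_q=q^{-1}\sum_{j=0}^{q-1}S^j$. Since $W_1=I$ and $W_q-W_{2q}=\frac12W_q(I-S^q)$,
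$$x=W_{2^\ell}\,x+\frac12\sum_{q\in\{1,2,4,\dots,2^{\ell-1}\}}W_q(I-S^q)x,\qquad|W_{2^\ell}\,x|_\infty\le\kappa2^{-\ell}.\tag{18}$$

Fix $q$, write $\alpha=\alpha_q$, and define an auxiliary sequence by
$$\xi_t=Z^{q-t}(I-S^t)x\quad(0\le t\le q),\qquad\xi_t=P^{t-q}(I-S^q)x\quad(t\ge q).$$
Then $\xi_0=0$ and $|\xi_t|_\infty\le2$. Because $YS^j=Z^jYP^j$,
$$\|YW_q(I-S^q)x\|\le\frac1q\sum_{t=q}^{2q-1}\|Y\xi_t\|.\tag{19}$$

By (13), the difference $\xi_t-P\xi_{t-1}$ equals $BZ^{q-t}f$ for $1\le t\le q$, and it vanishes for $t>q$. Hence, for $|z|<1$,
$$\hat\xi(z):=\sum_{t\ge1}z^t\xi_t=(I-zP)^{-1}B\sum_{t=1}^qz^tZ^{q-t}f.$$
Thus (15) applies to $\hat\xi(z)$ for $z\in\mathcal Z_q$. At these points,
$$\hat\xi(z)=\sum_{t=1}^hz^t\tilde\xi_t,\qquad\tilde\xi_t=\sum_{j\ge0}\alpha^{jh}\xi_{t+jh}.$$
Since $\alpha^h\le e^{-\ell}$, we have $|\tilde\xi_t|_\infty\le4$ and $|\tilde\xi_t-\xi_t|_\infty\le4e^{-\ell}$.

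Average (15) over $\mathcal Z_q$ and apply the discrete Parseval identity to both sides. This gives
$$\sum_{t=1}^h\alpha^{2t}\|Y\tilde\xi_t\|^2\le16\,\Gamma^2\sum_{t\ge1}\alpha^{2t}\le32q\,\Gamma^2.$$
We have $h\ge2q$, and $\alpha^{2t}\ge e^{-1}$ for $t\le2q$. By Cauchy–Schwarz, the right side of (19) is therefore at most
$$\sqrt{32e}\,\Gamma+4e^{-\ell}\le10\,\Gamma+4e^{-\ell}.$$
Inserting this in (18) gives $\|Yx\|\le\kappa2^{-\ell}+5\ell\Gamma+2\ell e^{-\ell}$. Since $2\ell e^{-\ell}\le3\cdot2^{-\ell}$ and $\kappa\ge1$, the claim (17) follows.

The choice of $\ell$ gives $4\kappa2^{-\ell}\le\eta/8$. By (14), (16), and (17), we obtain $\mathbb E\Phi\le\eta/2$ whenever $\nu\ge4800\,\eta^{-2}\ell^2(k+4\ell)$. For such $\nu$,
$$\mathbb P(\Phi>\eta)\le e^{-\nu\eta^2/8}.\tag{20}$$

*Step 5: The random set.* Now let $\nu$ be Poisson with mean $n_0$. The vertices $w$ then occur in the sample independently, with probabilities $1-e^{-n_0\mu_w}\le\min\{1,n_0\mu_w\}$. We can therefore couple the sample with $\mathcal R$ so that every sampled vertex, except the dummy, belongs to $\mathcal R$.

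We have $\mathbb P(\nu<n_0/2)\le e^{-n_0/8}$. For large $C_0$, (20) shows that $\nu\ge n_0/2$ and $\Phi\le\eta$ hold except with probability at most $e^{-n_0/8}+e^{-n_0\eta^2/16}\le\tau$. The norm of the sample mean is at most $\max_{w\in\mathcal R}\|x_w\|$. By homogeneity, $\Phi\le\eta$ implies (6). ∎

## Appendix C: Proof of Theorem 3

*Step 1: A maximum principle.* Fix an attack vertex $a$, and put $X=\max_{v\ne a}\|x_v\|$. For $v\ne a$,
$$\|x_v\|\le\frac{\Delta_v}{D_v}\max_{j\sim v}\|x_j\|,\qquad\frac{\Delta_v}{D_v}<1.$$
Hence $X\le\|x_a\|$, and $X$ is attained at a neighbor $\rho$ of $a$.

*Step 2: Two neighborhood averages.* Define $y_v=\Delta_v^{-1}\sum_{w\sim v,\,w\ne a}x_w$ for every vertex $v$. We claim that each neighbor $\rho$ of $a$ satisfies
$$\|x_\rho\|^2\le r(r+1)\|y_a\|^2+(r+1)\|y_\rho\|^2.\tag{21}$$

Let $K$ be $\bar L$ with row and column $a$ deleted, and let $b$ be the indicator vector of the neighbors of $a$. Then $y_a=g(s)x_a$, where
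$$g(s)=\frac{b^\top(sI+K)^{-1}b}{\Delta_a}=\sum_j\frac{m_j}{s+t_j}.$$
Since $K$ is symmetric positive definite, we may take $m_j,t_j>0$ with the $t_j$ distinct. Also $\sum_jm_j=1$, and $\bar t:=\sum_jm_jt_j=b^\top Kb/\Delta_a\le D_{\max}$.

The function $g$ is strictly decreasing between its poles. Its zeros $-z_j$ are therefore simple and negative, and the residues of $1/g$ are negative. This gives the classical Foster expansion
$$\frac1{g(s)}=s+c_0+\sum_{j\ge1}c_j\frac{s}{s+z_j},\qquad c_j>0,\qquad\sum_{j\ge0}c_j=\bar t.$$
The numbers $1$ and $i\omega/(i\omega+z_j)$ lie in the disk with diameter $[0,1]$. By convexity, $1/g(i\omega)=i\omega+\bar t(u+iv)$ for real $u,v$ with $u^2+v^2\le u$. Then $u^2+2v^2\le2u-u^2\le1$, and so
$$|g(i\omega)|^{-2}\le2\omega^2+\bar t^{\,2}(u^2+2v^2)\le2\omega^2+r^2D_\rho^2.$$

The equation of vertex $\rho$ reads $x_\rho=F_1y_a+F_2y_\rho$, with the stable proper filters
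$$F_1=\frac1{(s+D_\rho)g(s)},\qquad F_2=\frac{\Delta_\rho}{s+D_\rho}.$$
Since $r(r+1)\ge2$, on the imaginary axis we have
$$\frac{|F_1|^2}{r(r+1)}+\frac{|F_2|^2}{r+1}\le\frac{2\omega^2+r^2D_\rho^2+rD_\rho^2}{r(r+1)(\omega^2+D_\rho^2)}\le1.$$
This proves (21).

*Step 3: The upper bound.* We use the alteration argument that is classical for dominating sets [15]. Put $\eta=\epsilon/(2+2r)$ and $\tau=1/(d(\Delta+1))$, and let $n_0$ be the least value allowed in Lemma 4 for $k=1$. Include each vertex in $\mathcal R$ independently with probability $\min\{1,n_0/d\}$.

Call $a$ *bad* if, for attacks on $a$, inequality (6) fails for $y_a$ or for some $y_\rho$ with $\rho\sim a$. All weights in these averages are at most $1/d$. Thus $a$ is bad with probability at most $(\Delta+1)\tau=1/d$.

Let $\mathcal M$ consist of $\mathcal R$ and all bad vertices. Some outcome has $|\mathcal M|\le(n_0+1)N/d$. Since $r\le\kappa$, this is within the stated bound.

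Consider a stealthy attack on $a$. If $a$ is bad, it is monitored, and Step 1 gives $X\le\sqrt\delta$. Otherwise, Step 1, (21), and (6) give $X\le(1+r)(\sqrt\delta+\eta X)$. Hence
$$X\le\frac{(1+r)\sqrt\delta}{1-\epsilon/2}\le(1+\epsilon)(1+r)\sqrt\delta,$$
which proves part 1.

*Step 4: The lower bound.* Take the point–line incidence graph of a projective plane of prime order $q$. It is connected, bipartite, and $(q+1)$-regular, and it has no 4-cycle. Replace each vertex by two adjacent twins, and each edge by all four edges between the corresponding pairs. The resulting graph is regular of degree $d=2q+3$.

Give the point vertices gain $\theta$ and the line vertices gain $\theta+(r-1)(d+\theta)$. The ratio of the diagonal entries is then $r$.

Let $a$ be a point vertex, and let $\rho$ be its twin. They have $d-1$ common neighbors, all of which are line vertices. Every $w\notin\{a,\rho\}$ has $(A^2)_{wa}\le2$. Hence $(A^3)_{va}\le d+(d-1)+2d\le4d$ for every $v$. By induction, $(A^j)_{va}\le4d^{j-2}$ for all $j\ge3$.

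Take $\sigma=\sqrt d$, and put $D=d+\theta+\sigma$ and $D'=r(d+\theta)+\sigma\ge D$. The Neumann series expresses $u=(\sigma I+\bar L)^{-1}e_a$ as a sum over walks. Each visit to a point vertex contributes a factor $1/D$, and each visit to a line vertex contributes $1/D'$. Therefore
$$u_\rho\ge\frac1{D^2}\Big(1+\frac{d-1}{D'}\Big),$$
whereas, for $w\notin\{a,\rho\}$,
$$u_w\le\frac1{DD'}+\sum_{j\ge2}\frac{4d^{j-2}}{D^{j+1}}=\frac1{D^2}\Big(\frac D{D'}+\frac4{\theta+\sigma}\Big).$$
The quotient of these bounds tends to $1+r$ as $d\to\infty$.

By Lemma 1, for large $d$, a monitor set that misses both twins has $J_\rho(a,\mathcal M)>\beta\delta$. Every $(1,\beta)$-secure set must therefore meet each of the $N/4$ disjoint pairs of point vertices. ∎
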